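# Anderson Localization of Laplacian Eigenmaps and Exact Exponents for Nonsmooth Regression in One Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eigenvectors of a graph Laplacian are usually treated as noisy copies of population eigenfunctions. We show that in nonsmooth regression they can be polynomially better than those eigenfunctions. We consider $n$ random points on an interval, a Lipschitz density bounded away from zero, an $\epsilon$-graph of polylogarithmic degree, and a kernel whose slope is negative and bounded away from zero on some interval. All rates are up to logarithmic factors. We prove that the $k$-th eigenvector is localized at the exact scale $n/k^2$ for $\sqrt n\le k\le n/\mathrm{polylog}(n)$. We deduce the best rate of principal component regression with freely selected components over balls of $W^{s,p}$, for $1\le p\le2$ and $1/p-1/2<s<1$. The loss is the sum of the in-sample and integrated squared errors. For $p=1$ the rate is $n^{-\min\{2s-1,\ s/(s+1)\}}$. Hard thresholding attains it without knowing $s$, and it is minimax optimal exactly when $s\le1/\sqrt2$. The series estimator built from the true eigenfunctions cannot beat $n^{-(2s-1)/(2s)}$, even if an oracle selects its terms.

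## 1 Introduction

Regression on Laplacian eigenmaps replaces a fixed basis by the eigenvectors of a graph built from the covariates. Its theory asks whether the method can match an oracle that knows the eigenfunctions of the limiting differential operator (Green et al., 2021). Shi et al. (2024) took the method to nonsmooth functions. They study principal component regression with fractional Laplacian eigenmaps (PCR-FLE) on the $L_2$-fractional Sobolev space $H^s$, $0<s<1$, and give the rate $n^{-2s/(2s+d)}$. They leave open adaptation to $s$ and the treatment of $L_1$-fractional Sobolev spaces.

The second question needs a different mechanism. On $H^s$ it is enough to keep the first $K$ components. On $W^{s,p}$ with $p<2$, the roughness may sit in a few unknown places, so the components must be chosen by looking at the responses. This helps only if a local feature is carried by few components. Population eigenfunctions on an interval are spread over the whole domain, which suggests that selection is useless.

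We show that selection does help, and determine by how much, when $d=1$, the dimension of the experiments in Shi et al. (2024). The model is
$$Y_i=f(X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
with $X_i$ i.i.d. from a density $g$ on $(0,1)$ and independent $N(0,1)$ errors. Under the assumptions of Section 3.1, with $g$ Lipschitz and up to logarithmic factors, our contributions are as follows.

- Theorem 3.1 shows that the randomness of the design localizes the eigenvectors. Between the indices $\sqrt n$ and $n/\mathrm{polylog}(n)$, the $k$-th eigenvector lives on an interval of length $n/k^2$ and on no shorter one.
- Theorem 3.3 bounds the risk of hard thresholding in this basis over $W^{s,p}$, for $1\le p\le2$ and $1/p-1/2<s<1$. The estimator uses neither $s$, $p$ nor the radius of the ball.
- Theorem 3.5 shows that no choice of components has a better exponent for the sum of in-sample and integrated errors. When $p<2$ and $sp<1$, it also shows that PCR-FLE and every selection of terms from the population series are polynomially slower.

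### 1.1 Literature review

Green et al. (2021) proved minimax rates for eigenmap regression on integer-order Sobolev spaces, and Shi et al. (2023) treated weighted Laplacians and adaptation. Convergence of graph spectra to population spectra is studied by Calder and García Trillos (2022), García Trillos et al. (2025), Divol (2026) and Bae and Polonik (2026). In these works the sampling fluctuation is an error to be controlled. We know of no earlier result in which it improves the rate of eigenmap regression.

The advantage of thresholding over linear methods for $p<2$ is due to Donoho and Johnstone (1994, 1998). Spectral graph wavelets (Hammond et al., 2011) obtain localized atoms by recombining many eigenvectors. Our question concerns the eigenvectors themselves.

Localization by disorder goes back to Anderson (1958). For nearest-neighbor chains with independent random masses, Matsuda and Ishii (1970) found that the localization length is the inverse square of the frequency. Rigorous estimates at this scale appear in Ajanki and Huveneers (2011) and Bernardin et al. (2019), which are the closest precedents for Theorem 3.1. Strips of fixed width and band matrices with independent entries are treated by Klein et al. (1990) and Schenker (2009). An $\epsilon$-graph has growing width and strongly dependent entries, so those results do not apply. Localized eigenvectors of random geometric graphs were reported by Nyberg et al. (2015).

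Our proof borrows three ideas. Growth of matrix products is obtained from a unitary representation, following Furstenberg (1963) and Shubin et al. (1998). A Wegner estimate is obtained by dilation, a device used for Poisson potentials by Combes and Hislop (1994). The passage from fixed to random energies follows Elgart et al. (2011) and Chulaevsky (2014).

## 2 Preliminaries and Methodology

### 2.1 Graph and population Laplacians

For a kernel $\eta$ and a bandwidth $\epsilon$, set
$$(Lu)_i=\frac1{n\epsilon^3}\sum_j\eta\Big(\frac{|X_i-X_j|}{\epsilon}\Big)(u_i-u_j).$$
Write $\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$, $\|u\|_{p,n}^p=n^{-1}\sum_i|u_i|^p$ and $\|u\|_n=\|u\|_{2,n}$. Inside these expressions a function stands for its values at the design points.

Let $0=\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $L$, with eigenvectors $v_1,\dots,v_n$ orthonormal for $\langle\cdot,\cdot\rangle_n$. Every fractional power of $L$ has the same eigenvectors in the same order. Their population counterparts $\phi_1,\phi_2,\dots$ are the Neumann eigenfunctions of $u\mapsto-g^{-1}(g^2u')'$, orthonormal in $L^2(g)$.

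### 2.2 Principal component regression with selected eigenmaps

For a finite set $S$ of indices, define
$$\hat f_S=\sum_{k\in S}\langle Y,v_k\rangle_nv_k,\qquad\tilde f_S=\sum_{k\in S}\langle Y,\phi_k\rangle_n\phi_k .$$
PCR-FLE is $\hat f_S$ with $S=\{1,\dots,K\}$, and $\tilde f_S$ is the population spectral series estimator. Our estimator $\hat f$ is computed in three steps.

1. Build the $\epsilon$-graph and compute $v_1,\dots,v_n$.
2. At the design points, put $\hat f=\hat f_S$ with $S=\{k:|\langle Y,v_k\rangle_n|>4\sqrt{\log n/n}\}$.
3. Partition $(0,1)$ into dyadic cells of common length in $(\epsilon/2,\epsilon]$. Away from the design points, let $\hat f$ be the average of the fitted values in the cell, or zero if the cell is empty.

We measure the error by
$$\mathrm{Risk}(\hat f,f)=\mathbb E\|\hat f-f\|_n^2+\mathbb E\|\hat f-f\|_{L^2}^2 .$$

### 2.3 Fractional Sobolev spaces

**Definition 2.1.** For $0<s<1$ and $1\le p\le2$, the ball $W^{s,p}(M)$ consists of the functions on $(0,1)$ with
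$$\|f\|_{L^p}+\Big(\iint\frac{|f(x)-f(y)|^p}{|x-y|^{1+sp}}\,dx\,dy\Big)^{1/p}\le M .$$

The case $p=2$ is $H^s$. Step functions belong to $W^{s,p}$ when $sp<1$, and a peak of width $h$ may have height of order $h^{s-1/p}$. Put
$$\nu=2s+1-\frac2p,\qquad\rho=\max\{\nu,sp\},$$
and assume throughout that $\nu>0$, so that the ball is compact in $L^2$. Since $\nu-1=\frac2p(sp-1)$, we have $\rho=sp$ if $sp\le1$ and $\rho=\nu$ otherwise. Three exponents will appear:
$$\alpha_{\rm pop}=\frac{\nu}{1+\nu},\qquad\alpha=\min\Big\{\nu,\frac{\rho}{1+\rho}\Big\},\qquad\alpha_*=\min\Big\{\nu,\frac{2s}{2s+1}\Big\}.$$

## 3 Theoretical Results

We write $A\lesssim B$ for $A\le CB$ and $A\lessapprox B$ for $A\le C(\log n)^CB$. Constants may depend on $g,\eta,s,p,M$ and the constants below, but not on $f$ or $n$. All statements are for $n$ large enough.

### 3.1 Assumptions

- **(A1)** The density $g$ is Hölder continuous on $(0,1)$, with some exponent $\beta\in(0,1]$, and is bounded away from zero.
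- **(A2)** The kernel $\eta$ is bounded, non-increasing and supported on $[0,1]$, with $\eta(1/2)>0$. There are $0<r_1<r_2<1$ and $c>0$ such that $\eta(r)-\eta(r')\ge c(r'-r)$ for $r_1\le r<r'\le r_2$.
- **(A3)** The bandwidth satisfies $c_0\log n\le n\epsilon\le(\log n)^b$, where $b>1$ is fixed and $c_0$ is large in terms of $g$ and $\eta$.

Assumption (A2) covers the truncated Gaussian, triangular and Epanechnikov kernels, and excludes the flat kernel. Assumption (A3) makes the graph sparse and connected.

### 3.2 Localization of the eigenmaps

**Theorem 3.1.** *Assume (A1)–(A3) and let $K_n=\lfloor n/(n\epsilon)^{13}\rfloor$. With probability at least $1-n^{-2}$, the following hold.*

*(i) For each $k\le K_n$ there is an interval $\mathcal J_k$ with $|\mathcal J_k|\lessapprox n/k^2$ such that $|v_{k,i}|\le n^{-10}$ whenever $X_i\notin\mathcal J_k$.*

*(ii) $\max_i\sum_{k\le K_n}|v_{k,i}|\lessapprox\sqrt n$.*

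*(iii) If $g$ is Lipschitz, then $\max_iv_{k,i}^2\lessapprox1+k^2/n$ for each $k\le K_n$.*

**Remark 3.2.** Since $\|v_k\|_n=1$, part (iii) shows that the length in (i) is sharp up to logarithms for $k\ge\sqrt n$.

Part (ii) is a failure of the uncertainty principle. The first $K_n$ rows of the orthogonal graph Fourier transform map $\ell^1$ to $\ell^1$ with polylogarithmic norm. For the discrete Fourier transform that norm is $K_n/\sqrt n$.

PCR-FLE uses $K\asymp n^{1/(2s+1)}$ components. For $s<1/2$, the range in which $H^s$ admits jumps, almost all of them are therefore localized under (A3).

### 3.3 Estimation error

**Theorem 3.3.** *Assume (A1)–(A3), $1\le p\le2$ and $1/p-1/2<s<1$. The estimator of Section 2.2 satisfies*
$$\sup_{f\in W^{s,p}(M)}\mathrm{Risk}(\hat f,f)\lessapprox n^{-\alpha}.$$

The bound passes to higher dimensions if neighbors are taken along the Hilbert space-filling curve $\gamma:[0,1]\to[0,1]^d$. On the cube, the denominator in Definition 2.1 is $\|x-y\|^{d+sp}$.

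**Corollary 3.4.** *Let $d\ge2$, let $g$ be Hölder continuous and bounded away from zero on $(0,1)^d$, and assume (A2)–(A3). Let $0<s<1$, $1\le p\le2$ and $\nu_d=2s/d+1-2/p>0$. Compute $\hat f$ from the pairs $(\gamma^{-1}(X_i),Y_i)$. Then $\hat f\circ\gamma^{-1}$ has risk $\lessapprox n^{-\min\{\nu_d,\ sp/(sp+d)\}}$, uniformly over $W^{s,p}(M)$.*

For $p=2$ this is the rate $n^{-2s/(2s+d)}$ of Shi et al. (2024), attained up to logarithms without knowing $s$ or $M$.

### 3.4 Lower bounds and minimax optimality

**Theorem 3.5.** *Assume the conditions of Theorem 3.3 and let $g$ be Lipschitz. All suprema are over $W^{s,p}(M)$.*

*(a) For every choice of $S$, which may depend on the data and even on $f$,*
$$\sup_f\mathbb E\|\hat f_S-f\|_n^2\gtrapprox n^{-\rho/(1+\rho)}.$$

*(b) If $S$ depends only on the design, as in PCR-FLE, then $\sup_f\mathbb E\|\hat f_S-f\|_n^2\gtrsim n^{-\alpha_{\rm pop}}$.*

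*(c) For every choice of $S$ as in (a), $\sup_f\mathbb E\|\tilde f_S-f\|_{L^2}^2\gtrsim n^{-\alpha_{\rm pop}}$.*

*(d) Every estimator $\bar f$ satisfies $\sup_f\mathbb E\|\bar f-f\|_{L^2}^2\gtrsim n^{-\alpha_*}$.*

By (a), (d) and Theorem 3.3, the best exponent of $\mathrm{Risk}$ over all choices of components is exactly $\alpha$. The term $n^{-\nu}$ in (d) is the cost of a peak that falls between design points; compare DeVore et al. (2025).

The exponent $\alpha_*$ is attained by the eigenmaps of a nonlocal Laplacian. Let $\mathrm d(x,y)$ be the length of the smallest dyadic interval containing $x$ and $y$. Give the complete graph the weights $\mathrm d(X_i,X_j)^{-1-2\sigma}$, for any fixed $\sigma\in(0,1)$. Such Laplacians are known to have Haar eigenvectors (Bendikov et al., 2014), so the next statement is a version of the Donoho–Johnstone bound.

**Proposition 3.6.** *Under the conditions of Theorem 3.3, this Laplacian has an orthonormal eigenbasis in which steps 2–3 of Section 2.2 give risk $\lessapprox n^{-\alpha_*}$, uniformly over $W^{s,p}(M)$.*

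**Remark 3.7.** Let $p<2$. Elementary algebra shows that $\alpha>\alpha_{\rm pop}$ exactly when $sp<1$, that is, when the space contains step functions. It also shows that $\alpha=\alpha_*$ exactly when $sp\le\sqrt{1-p/2}$. For $p=1$ and $s=3/4$, the three exponents are $1/3<3/7<1/2$.

**Remark 3.8.** Selection does not help with a few jumps of unit size. Under the conditions of Theorem 3.5, every $\hat f_S$ has worst-case in-sample error $\gtrapprox n^{-1/2}$ over indicators of intervals.

## 4 Discussion

On sparse one-dimensional graphs, the fluctuations that destroy eigenvector convergence also make eigenmaps partly adaptive to local features. We have identified the resulting exponent and the range in which it is minimax. The analysis has three limits.

- We prove nothing about Euclidean $\epsilon$-graphs in dimension $d\ge2$. Corollary 3.4 concerns a different graph.
- Theorem 3.1 does not cover flat kernels, polynomial degrees or indices above $K_n$. For the last reason, the in-sample exponent alone remains undetermined when $\nu<\rho/(1+\rho)$.
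- The logarithmic factors are large, and we make no claim about moderate sample sizes.

# Supplementary Material

## A Proof of Theorem 3.1

### A.1 Rescaling and basic estimates

Put $m=n\epsilon$, $T=1/\epsilon$ and $\ell=\lceil m^2\rceil$. We call a quantity *negligible*, written $\mathsf{negl}$, if it is $O(e^{-c\ell})$ for some $c>0$. Since $\ell\gtrsim\log^2n$, multiplication by a power of $n$ preserves this property.

Rescale the points to $x_i=X_i/\epsilon\in(0,T)$ and let $\mu=m^{-1}\sum_i\delta_{x_i}$. Then $\|u\|_n^2=T^{-1}\int u^2d\mu$. The matrix $H=\epsilon^2L$ has eigenvalues $E_k=\lambda_k/T^2$, and
$$Hu(x)=\int\eta(|x-y|)(u(x)-u(y))\,d\mu(y),\qquad\mathcal E(u):=\int uHu\,d\mu=\tfrac12\iint\eta\,(u(x)-u(y))^2d\mu\,d\mu .$$
In double integrals $\eta$ means $\eta(|x-y|)$.

Let $r_0=\min\{1/8,(r_2-r_1)/3\}$. A configuration is *regular* on an interval if every subinterval of length $r_0$ has $\mu$-mass in $[c_*,C_*]$. If no interval is named, we mean $(0,T)$. For suitable $c_*,C_*$, Chernoff's bound and (A3) give regularity with probability at least $1-n^{-3}$. The deterministic lemmas below hold for any fixed $c_*,C_*$.

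Throughout Appendix A the design is a Poisson process of intensity $ng$, for which the same regularity bound holds. Conditioning on its having $n$ points multiplies probabilities by $O(\sqrt n)$. It therefore suffices to show that the event "the configuration is regular and a conclusion fails" has negligible probability.

**Lemma A.1.** *On a regular configuration, for $1\le K\le K_n$:*

*(a) $\langle Lu,u\rangle_n\lesssim\|u'\|_{L^2}^2$ for $u\in H^1(0,1)$;*

*(b) $\lambda_K\lesssim K^2\lesssim\lambda_{K+1}$;*

*(c) $\sum_{k\le K}v_{k,i}^2\lesssim K$ for all $i$;*

*(d) $|u(x)-u(y)|^2\lesssim(m+|x-y|)\mathcal E(u)$ for every vector $u$ and all rescaled points $x,y$.*

*Proof.* In rescaled coordinates, $(u(x)-u(y))^2\le\int_x^yu'^2$ when $0<y-x\le1$. Each location is covered by such pairs of total mass $O(1)$. This gives (a).

Cut $(0,T)$ into equal cells $C_i$ of length in $[1/8,1/4]$, and let $\bar u_i$ be the $\mu$-mean of $u$ on $C_i$. Points in equal or adjacent cells are joined with weight at least $\eta(1/2)$, so
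$$\sum_i\int_{C_i}(u-\bar u_i)^2d\mu+\sum_i(\bar u_{i+1}-\bar u_i)^2\lesssim\mathcal E(u).\tag{1}$$
Each point has mass $1/m$, so (d) follows.

Group the cells into $K$ runs of length $O(T/K)$. By (1), a vector with mean zero on every run satisfies $\int u^2d\mu\lesssim(T/K)^2\mathcal E(u)$. This bounds $\lambda_{K+1}$ from below. Applying (a) to the span of $K$ disjoint tent functions bounds $\lambda_K$ from above.

Finally, (1) gives $\|u\|_\infty^2\lesssim(K/T)\int u^2d\mu+(T/K+m)\mathcal E(u)$. By (b), the right side is $\lesssim K\|u\|_n^2$ on the span of $v_1,\dots,v_K$, which is equivalent to (c). ∎

### A.2 Reduction to $2\times2$ matrices

For $I=(a,b]$ let $I^+=(a-1,b+1]$, and let $H_I$ be the principal submatrix of $H$ on the points of $I$. A *solution on $I$ at energy $E$* is a vector on the points of $I^+$ with $Hu=Eu$ on $I$. Its values on $I^+\setminus I$ are its left and right *data*. Define the Wronskian and the flux by
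$$\mathcal W_t(u,v)=\iint_{x\le t<y}\eta\,\big(u(x)v(y)-u(y)v(x)\big)d\mu(x)d\mu(y),\qquad F_t(u)=\mathcal W_t(1,u).$$
The integrand is antisymmetric, so
$$\mathcal W_{t'}(u,v)-\mathcal W_t(u,v)=\int_{(t,t']}(vHu-uHv)\,d\mu .\tag{2}$$
Thus two solutions at the same energy have a constant Wronskian $\mathcal W(u,v)$ on $[a,b]$.

Suppose that $I^+\subset(0,T)$ is regular, $|I|\le6\ell$ and $0\le E\le\ell^{-10}$. The argument for (1) gives $H_I-E\succeq c\ell^{-2}$. This matrix has nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. Hence data determine a unique solution, and nonnegative data give a nonnegative solution. We refer to this as the maximum principle. The matrix has size $O(m\ell)$, so
$$\|(H_I-E)^{-1}\|_{\infty\to\infty}\le\ell^3.\tag{3}$$
Let $q_-$ and $q_+$ be the solutions with constant data $(1,0)$ and $(0,1)$. By (3), $0\le q_\pm\le2$.

The space of solutions has dimension of order $m$. The next lemma shows that only two dimensions survive away from the ends.

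**Lemma A.2.** *In this setting let $|I|\ge2\ell$. A solution with zero left data and right data bounded by $1$ equals $\zeta q_++\mathsf{negl}$ on $(a,b-\ell/2]$, for some $|\zeta|\le1$. The mirror statement holds for $q_-$.*

*Proof.* We first show a Harnack inequality: a nonnegative solution on $(t-1,t+2]$ satisfies $\max_{(t,t+1]}u\lesssim\min_{(t,t+1]}u$. Indeed, the equation gives $u(x)\asymp\int\eta(|x-y|)u(y)d\mu(y)$. So the maximum is $\lesssim\int_{(t-1,t+2]}u\,d\mu$. Also $\min_Cu\gtrsim\int_{C'}u\,d\mu$ for equal or adjacent subintervals $C,C'$ of length $1/4$. Chaining these bounds proves the inequality.

Now let $u$ be as in the lemma, and suppose $\zeta_1q_+\le u\le\zeta_2q_+$ on $(a-1,t]$. For $t=b+1$ this holds with $\zeta_1=-1$ and $\zeta_2=1$. The solutions $u-\zeta_1q_+$ and $\zeta_2q_+-u$ are nonnegative on $(a-1,t]$ and sum to $(\zeta_2-\zeta_1)q_+$. By the Harnack inequality, one of them is at least $c(\zeta_2-\zeta_1)q_+$ on $(t-3,t-2]$. The maximum principle extends this to $(a-1,t-2]$.

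Thus lowering $t$ by $2$ shrinks $[\zeta_1,\zeta_2]$ by the factor $1-c$. Repeat this $\lfloor\ell/4\rfloor$ times. ∎

Set $t_j=4\ell j$, $I_j=(t_j-\ell,t_{j+1}+\ell]$ and $\Gamma_j=(t_j+2\ell,t_j+2\ell+1]$. The interval $\Gamma_j$ meets $I_i^+$ only for $i=j$. Let $y_j$ be the first point to the right of $t_j$. For $E=\kappa^2$ put
$$z_j(u)=\big(u(y_j),\ F_{t_j}(u)/\kappa\big)^{\top},\qquad\tau=\kappa/m .$$

**Lemma A.3.** *Let $I_j^+\subset(0,T)$ be regular and $n^{-2}\le\kappa\le\ell^{-5}$. There is a matrix $\Phi_j$, determined by $\kappa$ and the points of $I_j^+$, with the following properties.*

*(a) $\Phi_j=\mathrm{Id}+\kappa G_j+O(\kappa^2\ell^4)$, where $G_j=\begin{pmatrix}0&R_j\\-\mu_j&0\end{pmatrix}$ does not depend on $\kappa$ and $R_j\asymp\mu_j\asymp\ell$.*

*(b) Solutions $u,v$ on $I_j$ that are bounded by $1$ satisfy*
$$z_{j+1}(u)=\Phi_jz_j(u)+\mathsf{negl},\qquad|\mathcal W(u,v)|\le|\det[z_j(u),z_j(v)]|+\mathsf{negl}.$$

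*(c) Adding one point in $\Gamma_j$ changes $\Phi_j$ to a matrix $\Phi_j'$ with*
$$\Phi_j^{-1}\Phi_j'=\mathrm{Id}-\tau\begin{pmatrix}0&a\\1&0\end{pmatrix}+o(\tau),\qquad0\le a\le a_*,$$
*where $a_*$ is a constant and the error is uniform.*

*Proof.* **Step 1: a harmonic coordinate.** Let $h$ be the solution on $I_j$ at energy $0$ with constant data $(0,\mathcal R)$, where $\mathcal R$ is chosen so that the flux is $1$. Extend $h$ by these constants. Then $1/\mathcal R$ is the least energy of a vector equal to $0$ left of $I_j$ and $1$ right of it.

Integrating $Hh$ over $\{h\le\lambda\}$ gives, for every real $\lambda$,
$$\iint_{h(x)\le\lambda<h(y)}\eta\,(h(y)-h(x))\,d\mu\,d\mu\le1 .$$
The same bound holds over $\{h(x)<\lambda\le h(y)\}$. Take $\lambda$ to be a $\mu$-median of $h$ on an interval $C$ of length $1/4$. Then $\int_{C'}|h-\lambda|d\mu\lesssim1$ for an equal or adjacent interval $C'$, so adjacent medians differ by $O(1)$. On $I_j$, the value $h(x)$ is an average of nearby values with bounded weights. Therefore
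$$|h(x)-h(y)|\lesssim1+|x-y|,\qquad\mathcal R\lesssim\ell .\tag{4}$$

Define $R_j=h(y_{j+1})-h(y_j)$ and $\mu_j=\mu((t_j,t_{j+1}])$. By (4), $F_{t_i}(h^2)=2h(y_i)+O(1)$ for $i=j,j+1$. Hence (2) gives
$$2R_j+O(1)=\iint_{t_j<x\le t_{j+1}}\eta\,(h(x)-h(y))^2d\mu\,d\mu\gtrsim\ell .$$
The last step is Cauchy–Schwarz applied to $F_t(h)=1$ at each integer $t\in(t_j,t_{j+1}]$. Thus $R_j\asymp\mathcal R\asymp\ell$.

**Step 2: the matrix.** At energy $\kappa^2$ let $u_1=q_-+q_+$ and $u_2=\kappa\mathcal Rq_+$. By (3),
$$u_1=1+O(\kappa^2\ell^3),\qquad u_2=\kappa h+O(\kappa^3\ell^4).$$
Let $P=[z_j(u_1),z_j(u_2)]$ and $Q=[z_{j+1}(u_1),z_{j+1}(u_2)]$. Then $P=\mathrm{Id}+O(\kappa\ell^3)$. Using (2) for the change in flux, $Q-P=\kappa G_j+O(\kappa^2\ell^4)$. So $\Phi_j=QP^{-1}$ satisfies (a).

By Lemma A.2, near $t_j$ and $t_{j+1}$ a solution bounded by $1$ is negligibly close to one fixed combination of $u_1,u_2$ with coefficients $O(1/\kappa)$. This gives (b), because $|\mathcal W(u_1,u_2)|\le C\kappa\ell\le|\det P|$.

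**Step 3: adding a point.** Denote the new quantities by primes. Clearly $\mu_j'=\mu_j+1/m$. Adding a point cannot lower the least energy, so $\mathcal R'\le\mathcal R$. Extend $h/\mathcal R$ to the new point by its value at a neighbor. By (4), this gives $1/\mathcal R'\le1/\mathcal R+C/(m\mathcal R^2)$. Hence $\mathcal R-\mathcal R'=a/m$ with $0\le a\le a_*$.

On $(t_j-\ell,t_j+\ell]$, both $h$ and $h'$ solve the same equation with zero left data. By Lemma A.2, near $t_j$ they are multiples of one vector, up to negligible errors. Both have flux $1$, so $h'(y_j)=h(y_j)+\mathsf{negl}$. The same argument applies to $\mathcal R-h$ and $\mathcal R'-h'$ at $y_{j+1}$. Thus $R_j'=R_j-a/m+\mathsf{negl}$. Part (c) now follows from (a), since $\kappa^2\ell^4/\tau\le m/\ell\to0$. ∎

The signs in (c) are essential. An extra point raises the mass and lowers the resistance, so its effect is never an infinitesimal rotation.

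### A.3 Growth of the matrix products

**Lemma A.4.** *Fix $E\in[1/T,\ell^{-10}]$ and an interval $I$ with $I^+\subset(0,T)$ and $|I|\ge\ell^4/E$. Outside an event of negligible probability, the following holds whenever the configuration is regular. Any two solutions on $I$ at energy $E$ satisfy*
$$|\mathcal W(u,v)|\le\mathsf{negl}\cdot\|u\|_\infty\|v\|_\infty .$$

*Proof.* **Step 1: independent coins.** Represent the points in $\Gamma_j$ as the first $N_j$ terms of an i.i.d. sequence. Condition on all these sequences, on all $\lfloor N_j/2\rfloor$, and on the points outside $\bigcup_j\Gamma_j$. Only the parities of the $N_j$ remain random, and they are independent.

We may assume that some choice of parities is regular. Then all choices are regular with constants $c_*/2$ and $2C_*$. The odds of an odd count are $\mathbb EN_j/(2\lfloor N_j/2\rfloor+1)\asymp1$, where $\mathbb EN_j$ is the unconditional mean. So the $\Phi_j$ are independent, and each takes two values $\Phi_j^0,\Phi_j^1$ with probabilities bounded below. The ratio $\Delta_j=(\Phi_j^0)^{-1}\Phi_j^1$ is given by Lemma A.3(c). All further expectations in this proof are conditional.

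Let $\pi$ be the usual unitary representation of invertible matrices on $L^2$ of the projective line, with normalized angle measure:
$$\pi(\Phi)\varphi=|(\Phi^{-1})'|^{1/2}\,\varphi\circ\Phi^{-1}.$$
Thus $|\pi(\Phi)\varphi|^2$ is the push-forward of the density $|\varphi|^2$. The derivative is at least the reciprocal of the condition number, so
$$\langle\pi(\Phi)1,1\rangle\ge\mathrm{cond}(\Phi)^{-1/2}.\tag{5}$$

**Step 2: contraction over one wavelength.** Put $\bar\pi_j=\mathbb E\pi(\Phi_j)$ and $J=\lceil C_1/(\kappa\ell)\rceil$. We claim that for suitable constants $C_1,\delta>0$, any $J$ consecutive blocks, relabeled from $0$, satisfy
$$\|\bar\pi_{J-1}\cdots\bar\pi_0\|^2\le1-\delta J\tau^2.\tag{6}$$

Suppose instead that a unit vector $\varphi_0$ and its iterates $\varphi_{i+1}=\bar\pi_i\varphi_i$ satisfy $1-\|\varphi_J\|^2<\delta J\tau^2$. Let $d_i=\|\pi(\Delta_i)\varphi_i-\varphi_i\|$. Since $\bar\pi_i$ is an average of two unitaries, $\|\varphi_i\|^2-\|\varphi_{i+1}\|^2\asymp d_i^2$. Hence $J^{-1}\sum_{i<J}d_i\lesssim\sqrt\delta\,\tau$.

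Let $\mathcal C$ be the set of directions with slope in $[-c_1,c_1]$, where $c_1=1/(2\sqrt{a_*})$. Under the flow $\exp\big(-t\begin{pmatrix}0&a\\1&0\end{pmatrix}\big)$, the slope $\zeta$ obeys $\dot\zeta=-1+a\zeta^2$. This flow is decreasing on the invariant interval $\{a\zeta^2<1\}$ and has speed at least $3/4$ on $\mathcal C$. So the images of $\mathcal C$ at times $0,3c_1,6c_1,\dots$ are disjoint compact sets.

Fix an integer $N_0$ and let $N=\lceil3c_1/\tau\rceil$. By Lemma A.3(c) and compactness of $[0,a_*]$, the sets $\Delta_i^{lN}\mathcal C$, $0\le l<N_0$, are disjoint for large $n$. Since $\|\pi(\Delta_i^{lN})\varphi_i-\varphi_i\|\le lNd_i$,
$$\int_{\mathcal C}|\varphi_i|^2\le\int_{\Delta_i^{lN}\mathcal C}|\varphi_i|^2+2lNd_i .$$
Averaging over $l$ and $i$ gives
$$\frac1J\sum_{i<J}\int_{\mathcal C}|\varphi_i|^2\le\frac1{N_0}+CN_0\sqrt\delta .\tag{7}$$

On the other hand, by Lemma A.3(a), every $\Phi_i$ turns every direction clockwise by an angle $\asymp\kappa\ell$. If $C_1$ is large, every direction crosses $\mathcal C$ within $J$ steps and spends at least $c_2J$ steps there. So $\tilde\varphi_i=\pi(\Phi_{i-1}\cdots\Phi_0)\varphi_0$ satisfies $J^{-1}\sum_i\int_{\mathcal C}|\tilde\varphi_i|^2\ge c_2$.

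Moreover $\mathbb E\tilde\varphi_i=\varphi_i$, and hence
$$\mathbb E\|\tilde\varphi_i-\varphi_i\|^2=1-\|\varphi_i\|^2\le\delta J\tau^2=o(1).$$
The left side of (7) is therefore at least $c_2-o(1)$. Taking $N_0>4/c_2$ and then $\delta$ small gives a contradiction. This proves (6).

**Step 3: conclusion.** Let $J'=\lceil\ell/\tau^2\rceil$. The interval $I$ contains $J'+1$ consecutive blocks $I_j$. By (5) and (6), the product $\Phi=\Phi_{J'-1}\cdots\Phi_0$ satisfies
$$\mathbb E\,\mathrm{cond}(\Phi)^{-1/2}\le e^{-c\ell}.\tag{8}$$

Suppose two solutions bounded by $1$ have $|\mathcal W(u,v)|\ge w:=e^{-c'\ell}$, where $c'$ is small. Let $Z_j=[z_j(u),z_j(v)]$. Then $\|Z_j\|\le n$, and Lemma A.3(b) gives $|\det Z_j|\ge w/2$. It follows that $Z_{j+1}=\Phi_jZ_j(\mathrm{Id}+\mathsf{negl})$, and so $Z_{J'}=\Phi Z_0(\mathrm{Id}+\mathsf{negl})$. Hence $\mathrm{cond}(\Phi)\lesssim n^4w^{-2}$. By (8) and Markov's inequality, this has negligible probability when $c'$ is small. ∎

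### A.4 A Wegner estimate

For an interval $I\subset(0,T)$, let $\Omega_I$ be the event that every point in $I$ is joined to a point outside $I$ by a chain whose step lengths lie in the middle third of $[r_1,r_2]$. This event depends only on the points in $I^+$. Regularity implies it whenever $|I|\le T/2$.

**Lemma A.5.** *For all real $E$ and $\delta>0$,*
$$\mathbb P\big(\Omega_I,\ \mathrm{dist}(E,\operatorname{spec}H_I)\le\delta\big)\le n^C\delta .$$

*Proof.* Condition on the total number $N$ of points, and view the event as a set $A\subset(0,1)^N$ of designs. Let $t_*=(N+n)^{-1/\beta}$. For $0\le t\le t_*$, assumption (A1) shows that on $(0,1)^N$ the density of $e^tX$ is at least a constant times that of $X$. Hence
$$\mathbb P(X\in A)\lesssim t_*^{-1}\,\mathbb E\,\mathrm{Leb}\{t\in[0,t_*]:e^tX\in A\}.$$

Fix $X$. Split this set of times according to which points lie in $I$ and which eigenvalue is within $\delta$ of $E$. Dilation preserves order, so there are at most $N^3$ cases.

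Let $t<t'$ belong to the same case. Dilation increases no weight. By (A2), it decreases the weights on the chains of $\Omega_I$ by at least $c(t'-t)$. For $u$ vanishing outside $I$, the sum $\sum_iu_i^2$ is at most $N^2$ times the sum of squared increments over the edges of these chains. Therefore
$$H_I(t)-H_I(t')\succeq\frac{c(t'-t)}{mN^2},$$
which forces $t'-t\lesssim mN^2\delta$. Sum over the cases and average over $N$. ∎

### A.5 Completion of the proof

**Part (i).** By Lemma A.1(b), $E_k\asymp(k/T)^2$ and $E_k\le\ell^{-10}$ for $2\le k\le K_n$. If $E_k\le20\ell^4/T$, then $k\lessapprox\sqrt n$ and we take $\mathcal J_k=(0,1)$. Cover the remaining energies by $O(\log n)$ bands $[E_0,2E_0]\subset[20\ell^4/T,\ell^{-10}]$. Fix one band and put $\Lambda=\lceil\ell^4/E_0\rceil$.

For each integer $0\le t<T$, form a box $B$ from the core $(t,t+1]$ and the wings
$$B_-=(t-\Lambda,t],\qquad B_+=(t+1,t+1+\Lambda].$$
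If the unit neighborhood of a wing is not inside $(0,T)$, discard that wing and let $B$ run to the end of $(0,T)$. There are then no data on that side.

Let $\Psi_B(E)$ be the largest absolute value on the core of a solution on $B$ whose data are bounded by $1$. Set $\Psi_B=\infty$ on $\operatorname{spec}H_B$.

*Fixed energy.* Fix $E$ in the band, and let $w$ be the negligible factor in Lemma A.4. Apply that lemma to the wings, and apply Lemma A.5 to $B,B_-,B_+$ with $\delta=w^{1/4}$. Outside a negligible event, on regular configurations, the resolvents on these intervals have norm at most $1/\delta$.

Let $u$ be a solution on $B$ with data bounded by $1$. Let $u_+$ be the solution on $B_+$ with the same right data and zero left data, extended by zero to the left. Define $u_-$ symmetrically, and take $u_\pm=0$ for a discarded wing.

On $B$, the vector $(H-E)u_+$ vanishes outside the core. At a point $x$ of the core it equals $-m\mathcal W_{t+1}(v^x,u_+)$, where $v^x$ is the solution on $B_+$ with data $\mathbf 1_{\{x\}}$. It is therefore at most $n^C\delta^{-2}w$ in absolute value. The same holds for $u_-$.

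The vector $u-u_+-u_-$ has zero data and equals $u$ on the core. Hence $\Psi_B(E)\le n^C\delta^{-3}w$. We conclude that for some $\delta_1=e^{-c\ell}$,
$$\mathbb P(\text{regular},\ \Psi_B(E)>\delta_1)\le\delta_1 .$$

*All energies.* By Fubini's theorem and Markov's inequality, we may assume that for every box the set $\{E\in[E_0,2E_0]:\Psi_B(E)>\delta_1\}$ has measure at most $\delta_1^{1/2}$. Each $E$ in the band is then within $2\delta_1^{1/2}$ of an energy outside this set. The resolvent identity gives
$$\mathrm{dist}(E,\operatorname{spec}H_B)\ge\delta_1^{1/8}\quad\Longrightarrow\quad\Psi_B(E)\le\delta_1+n^C\delta_1^{1/4}.\tag{9}$$

Boxes whose cores are more than $2\Lambda+10$ apart depend on independent parts of the process. Condition on one box and apply Lemma A.5 to the other, at each eigenvalue of the first. Outside a negligible event, the spectra of every such pair are more than $2\delta_1^{1/8}$ apart. At every energy in the band, (9) then applies to at least one box of the pair.

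An eigenvector $v_k$ with $E_k$ in the band is a solution on both boxes and is bounded by $\sqrt n$. So it is negligible on at least one of the two cores. The set where $|v_k|>n^{-10}$ therefore has rescaled diameter $O(\Lambda)$. In the original coordinates this is $O(\epsilon\ell^4/E_k)\lessapprox n/k^2$.

**Part (ii).** Fix $i$ and a dyadic $K$. Let $\mathcal K$ be the set of $k\in[K,2K)$ with $k\le K_n$ and $X_i\in\mathcal J_k$. The corresponding intervals lie in one interval $\mathcal J$ of length $\lessapprox n/K^2$. By (i), Lemma A.1(c) and regularity,
$$\frac{|\mathcal K|}2\le\frac1n\sum_{X_l\in\mathcal J}\sum_{k\in\mathcal K}v_{k,l}^2\lesssim K(|\mathcal J|+\epsilon)\lessapprox\frac nK .$$
Cauchy–Schwarz and Lemma A.1(c) give $\sum_{k\in\mathcal K}|v_{k,i}|\lesssim\sqrt{|\mathcal K|K}\lessapprox\sqrt n$. The other indices contribute at most $n^{-9}$. Sum over dyadic $K$.

**Part (iii).** If $I_j^+$ is not regular, define $R_j=\mu_j=\ell$. Then $G_j$ is independent of $\{G_i:i\le j-2\}$. Write $\bar R_j,\bar\mu_j$ for the means. Since $g$ is Lipschitz, the translated configurations of consecutive blocks have laws within $O(m\epsilon\ell^2)$ in total variation. So consecutive means differ by $O(\epsilon\ell^4)$.

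Fix $\kappa\le\ell^{-5}$, and run the recursion $(U_{j+1},V_{j+1})^\top=(\mathrm{Id}+\kappa G_j)(U_j,V_j)^\top$ from a deterministic unit vector. Put $e_j=\bar\mu_jU_j^2+\bar R_jV_j^2$. Then
$$\log\frac{e_{j+1}}{e_j}=2\kappa(\bar\mu_jR_j-\bar R_j\mu_j)\frac{U_jV_j}{\bar\mu_jU_j^2+\bar R_jV_j^2}+O(\kappa^2\ell^2+\epsilon\ell^3).$$
Replacing $(U_j,V_j)$ by $(U_{j-1},V_{j-1})$ in the fraction costs another $O(\kappa^2\ell^2)$. After this replacement, the main terms with even $j$ are martingale differences of size $O(\kappa\ell)$, and so are those with odd $j$.

Let $J_1=\lfloor\ell^{-5}/(\kappa^2+\epsilon)\rfloor$. By Azuma's inequality, outside a negligible event, all products of at most $J_1$ consecutive matrices $\mathrm{Id}+\kappa G_j$ have norm $O(1)$. A union bound makes this simultaneous for $\kappa$ in a grid of mesh $n^{-4}$. The determinants are at least $1$, so the inverses are bounded too.

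Now take $v=v_k$ with $2\le k\le K_n$ and $\kappa^2=E_k$; the vector $v_1$ is constant. By Lemma A.3, the vectors $z_j(v)$ obey the recursion at the grid point just below $\kappa$, with errors $O(\kappa^2\ell^4)|z_j(v)|+\mathsf{negl}$. Since $J_1\kappa^2\ell^4\le1/\ell$, variation of constants shows that the norms $|z_j(v)|$ are comparable, up to negligible terms, across any $J_1+1$ consecutive indices.

Cauchy–Schwarz gives
$$\sum_j|z_j(v)|^2\lesssim m\int v^2d\mu+\mathcal E(v)/\kappa^2\lessapprox T .$$
Hence $v(y_j)^2\lessapprox T/(J_1+1)\lessapprox1+k^2/n$ for all $j$. Every point is within $O(\ell)$ of some $y_j$, and $\mathcal E(v)=\kappa^2T\lessapprox k^2/n$. Lemma A.1(d) extends the bound to all points. ∎

## B Proofs of Theorem 3.3, Corollary 3.4 and Proposition 3.6

We return to the original coordinates and to a sample of size $n$. Put
$$\theta_k(u)=\langle u,v_k\rangle_n,\qquad\mathcal I(f)=\sum_k\min\{\theta_k(f)^2,1/n\}\le1 .$$
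Given the design, the variables $\xi_k=\theta_k(\varepsilon)$ are i.i.d. $N(0,1/n)$.

Let $f_j$ be the function obtained by averaging $f$ over the dyadic intervals of length $2^{-j}$. Jensen's inequality gives $\|f-f_j\|_{L^p}\le M2^{-js}$. Write $f_j-f_{j-1}=\sum_Ia_I\mathbf 1_I$, with the sum over these intervals. Then
$$\sum_I|a_I|^p\lesssim2^{j(1-sp)},\qquad\|f-f_j\|_{L^2}^2\lesssim2^{-j\nu}.\tag{10}$$
The second bound follows from the first by $\ell^p\subset\ell^2$ and summation over levels.

**Lemma B.1.** *For any orthonormal basis determined by the design, steps 2–3 of Section 2.2 give*
$$\mathrm{Risk}(\hat f,f)\lessapprox\mathbb E\,\mathcal I(f)+n^{-\nu}+n^{-1}.$$

*Proof.* Let $\delta_n=4\sqrt{\log n/n}$. If $|\xi_k|\le\delta_n/2$, the error in coordinate $k$ is at most $2\min\{|\theta_k(f)|,\delta_n\}$. Otherwise it is at most $3|\xi_k|$, and these cases contribute $O(1/n)$ in total expectation. This bounds the in-sample error.

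The averaging map $\mathsf A$ of step 3 satisfies $\|\mathsf Au\|_{L^2}^2\le m\|u\|_n^2$. Let $2^{-J}$ be the cell length, and write
$$\mathsf A\hat f-f=\mathsf A(\hat f-f)+\mathsf A(f-f_J)+(\mathsf Af_J-f_J)+(f_J-f).$$
The third term vanishes on nonempty cells, and each cell is empty with probability at most $1/n$. The in-sample bound and (10) control the other terms. ∎

**Lemma B.2.** *Let $\Omega$ be the event that the design is regular and Theorem 3.1(ii) holds, and let $4\le K\le K_n$.*

*(a) For $f\in W^{s,p}(M)$, $\mathbb E\big[\mathbf 1_\Omega\sum_{k>K}\theta_k(f)^2\big]\lesssim K^{-\nu}$.*

*(b) On $\Omega$, every vector $u$ satisfies $\sum_{k\le K_n}|\theta_k(u)|^p\lessapprox n^{1-p/2}\|u\|_{p,n}^p$.*

*(c) On $\Omega$, every dyadic step function $u=\sum_Ia_I\mathbf 1_I$ of level $j$, with $2^j\le K$, satisfies*
$$\sum_{K<k\le K_n}|\theta_k(u)|^p\lessapprox\frac{n^{1-p/2}}K\sum_I|a_I|^p .$$

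*Proof.* By Lemma A.1, for any vector $u$ and any $\tilde u\in H^1$, a regular design satisfies
$$\sum_{k>K}\theta_k(u)^2\lesssim\|u-\tilde u\|_n^2+K^{-2}\|\tilde u'\|_{L^2}^2.\tag{11}$$

We use the embedding $W^{s,p}\subset H^{\nu/2}$ and the interpolation identity $H^{\nu/2}=(L^2,H^1)_{\nu/2,2}$ (Triebel, 1983). They provide $\tilde u$ with $\|f-\tilde u\|_{L^2}+K^{-1}\|\tilde u'\|_{L^2}\lesssim K^{-\nu/2}$. This gives (a).

Part (b) is Theorem 3.1(ii) for $p=1$ and Bessel's inequality for $p=2$. The Riesz–Thorin theorem gives the other cases.

For (c), first replace each jump of $u$ by a linear ramp of length $1/K$. Then (11) gives
$$\sum_{k>K}\theta_k(u)^2\lesssim K^{-1}\sum_Ia_I^2,\tag{12}$$
which is the case $p=2$.

For $p=1$ it suffices to treat $u=\mathbf 1_{(t,1)}$. Let $h$ minimize $\langle Lh,h\rangle_n$ among vectors that agree with $u$ outside $(t-1/K,t+1/K)$. Then $0\le h\le1$ and $\|u-h\|_{1,n}\lesssim1/K$. The vector $Lh$ has sum zero. It is nonpositive to the left of the window, zero inside it, and nonnegative to its right. Therefore $\|Lh\|_{1,n}=2\langle Lh,h\rangle_n\lesssim K$, by comparison with a linear ramp.

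Since $\theta_k(h)=\theta_k(Lh)/\lambda_k$, part (b) gives
$$\sum_{K<k\le K_n}|\theta_k(u)|\lessapprox\sqrt n\,\big(\|u-h\|_{1,n}+K^{-2}\|Lh\|_{1,n}\big)\lesssim\frac{\sqrt n}K .$$
Interpolating between the two cases proves (c). ∎

*Proof of Theorem 3.3.* If $sp>1$, Lemma B.2(a) gives $\mathbb E\,\mathcal I(f)\lesssim K/n+K^{-\nu}+n^{-2}$. Take $K\asymp n^{1/(1+\nu)}$.

If $sp\le1$, take $K=2^J\asymp n^{1/(1+sp)}$ and decompose
$$f=f_0+\sum_{j=1}^J(f_j-f_{j-1})+(f-f_J).$$
The constant $f_0$ contributes only to $\theta_1$. Apply Lemma B.2(c) and (10) to the $O(\log n)$ middle terms, and Lemma B.2(b) to the last term. This gives
$$\mathbb E\Big[\mathbf 1_\Omega\sum_{K<k\le K_n}|\theta_k(f)|^p\Big]\lessapprox n^{1-p/2}K^{-sp}.$$
For these indices use $\min\{\theta^2,1/n\}\le n^{p/2-1}|\theta|^p$. For $k>K_n$ use Lemma B.2(a). Then
$$\mathbb E\,\mathcal I(f)\lessapprox\frac Kn+K^{-sp}+K_n^{-\nu}+n^{-2}\lessapprox n^{-\alpha}.$$
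In both cases Lemma B.1 finishes the proof. ∎

*Proof of Corollary 3.4.* The Hilbert curve preserves measure, is injective outside a null set, and satisfies $\|\gamma(t)-\gamma(u)\|^d\lesssim|t-u|$. So $g\circ\gamma$ satisfies (A1). Also $|t-u|^{-1-sp/d}\lesssim\|\gamma(t)-\gamma(u)\|^{-d-sp}$, so $f\circ\gamma\in W^{s/d,p}(CM)$. Apply Theorem 3.3, noting that $sp/d<1$. ∎

*Proof of Proposition 3.6.* For each dyadic interval $I$ whose halves both contain design points, let $v_I$ be a unit vector that is constant on each half, vanishes outside $I$, and has mean zero. A point outside $I$ has the same weight to all points of $I$, and all weights between the two halves are equal. So $v_I$ is an eigenvector. These vectors and the constant vector form an orthonormal basis.

Let $2^{-J}$ be the cell length in step 3. The vectors of level at least $J$ are orthogonal to $f_J$. By (10), they contribute $\lesssim\epsilon^\nu$ to $\mathbb E\,\mathcal I(f)$.

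At a level $j<J$, a regular design has $|v_I|\lesssim2^{j/2}$, and $v_I$ is orthogonal to $f_j$. Hölder's inequality gives
$$\sum_I|\langle f,v_I\rangle_n|^p\lesssim2^{j(1-p/2)}\|f-f_j\|_{p,n}^p .$$
So level $j$ contributes
$$\lesssim\min\{2^j/n,\ n^{p/2-1}2^{-jp\nu/2}\}\le n^{-2s/(2s+1)}.$$
Irregular designs contribute at most $n^{-3}$. Apply Lemma B.1. ∎

## C Proof of Theorem 3.5

Let $\psi$ be a tent function supported on $[0,1]$. For $Jh\le1$ and signs $\omega_j$, put
$$f_\omega(x)=a\sum_{j=0}^{J-1}\omega_j\,\psi\Big(\frac{x-j/J}h\Big),\qquad a=c\,h^{s-1/p}J^{-1/p}.$$
We have $\|f_\omega(\cdot+t)-f_\omega\|_{L^p}\lesssim a(Jh)^{1/p}\min\{1,|t|/h\}$, so $f_\omega\in W^{s,p}(M)$ for small $c$. Also $\|f_\omega\|_{L^2}^2\asymp a^2Jh$ and $\|f_\omega'\|_{L^2}^2\asymp a^2J/h$. On a regular design with $h\ge\epsilon$, we have $\|f_\omega\|_n^2\asymp a^2Jh$ as well.

**Part (a).** For any $S$, $\|\hat f_S-f\|_n^2\ge\sum_k\min\{\theta_k(f)^2,\xi_k^2\}$. The in-sample risk is therefore $\gtrsim\mathbb E\,\mathcal I(f)$.

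Take $h=n^{-1/(1+\rho)}$ and $J=\lceil1/(nh^2)\rceil$. If $sp<1$, then $J\asymp h^{sp-1}$ and $a\asymp1$. If $sp\ge1$, then $J=1$. In both cases
$$a^2Jh\asymp h^\rho,\qquad a^2Jh^2\asymp1/n .$$

Fix a regular design satisfying Theorem 3.1, and let $K=\lceil C/h\rceil$ with $C$ large. By (11), $\sum_{k\le K}\theta_k(f_\omega)^2\gtrsim h^\rho$ for every $\omega$.

Now let the signs be independent and uniform, and put $\sigma_k^2=\mathbb E_\omega\theta_k(f_\omega)^2$. By Theorem 3.1(i), the number of tents meeting $\mathcal J_k$ is $\lessapprox\min\{J,1+Jn/k^2\}$. By Theorem 3.1(iii), for $k\le K$,
$$\sigma_k^2\lessapprox a^2h^2\Big(1+\frac{k^2}n\Big)\min\Big\{J,\ 1+\frac{Jn}{k^2}\Big\}\lesssim a^2h^2J\asymp\frac1n ,$$
where we used $K^2/n\lesssim J$.

Since $\mathbb E_\omega\theta_k^4\le3\sigma_k^4$, the Paley–Zygmund inequality gives $\mathbb E_\omega\min\{\theta_k^2,1/n\}\gtrapprox\sigma_k^2$. Summing over $k\le K$ yields $\mathbb E_\omega\mathcal I(f_\omega)\gtrapprox h^\rho$. Averaging over the design proves (a).

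For Remark 3.8, let $f$ be the indicator of a dyadic interval of length $\asymp n^{-1/2}$. By (12), the indices $k\le C\sqrt n$ carry half of $\|f\|_n^2$. By Theorem 3.1(iii), each of them has $\theta_k(f)^2\lessapprox1/n$. Hence $\mathcal I(f)\gtrapprox n^{-1/2}$.

**Part (b).** Take $J=1$ and $h=n^{-1/(1+\nu)}$, and consider $N=\lfloor1/h\rfloor$ disjoint translates of the tent. On a regular design they are orthogonal, with squared norms $\asymp h^\nu$. A projection of rank $|S|$ retains on average at most the fraction $|S|/N$ of their squared norms. The average conditional risk is therefore at least
$$\frac{|S|}n+c\,h^\nu\Big(1-\frac{|S|}N\Big)_+\gtrsim n^{-\nu/(1+\nu)}.$$

**Part (c).** The functions $\phi_k$ are uniformly bounded. Indeed, for an eigenfunction $\phi$ with eigenvalue $\lambda>0$, put $e=g^3\phi^2+(g^2\phi')^2/\lambda$. Then $e'=(g^3)'\phi^2$, so $|e'|\lesssim e$. Since $\int e\lesssim1$, it follows that $e\lesssim1$.

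Let $f$ be one tent from part (b), and put $\vartheta_k=\int f\phi_kg$. Then $|\vartheta_k|\lesssim ah\lesssim n^{-1/2}$. For any $S$,
$$\|\tilde f_S-f\|_{L^2(g)}^2\ge\sum_k\min\big\{\vartheta_k^2,\ (\langle Y,\phi_k\rangle_n-\vartheta_k)^2\big\}.$$
Given the design, $\langle Y,\phi_k\rangle_n$ is Gaussian with variance $\|\phi_k\|_n^2/n$. By Chebyshev's inequality, this variance exceeds $1/(2n)$ with probability at least $1/2$. The $k$-th term therefore has expectation $\gtrsim\vartheta_k^2$. Finally, $\sum_k\vartheta_k^2\asymp h^\nu=n^{-\nu/(1+\nu)}$.

**Part (d).** Take $J=1$ and $h=1/(2n\sup g)$. With probability at least $1/2$, no design point meets the tent $f$. On that event the data have the same law under $f$ and $-f$. So every estimator has integrated risk $\gtrsim\|f\|_{L^2}^2\asymp n^{-\nu}$ at one of the two.

Next take $J=1/h\asymp n^{1/(2s+1)}$. Changing one sign in $f_\omega$ gives Kullback–Leibler divergence $O(nh^{2s+1})=O(1)$ and squared $L^2$ distance $\asymp h^{2s+1}$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives the lower bound $cJh^{2s+1}\asymp n^{-2s/(2s+1)}$. ∎
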